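# Limit Theorems for Classical Multidimensional Scaling with Cailliez's Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy dissimilarities are seldom Euclidean, and a standard remedy is to add Cailliez's constant to them before classical multidimensional scaling. We show that this remedy destroys the consistency of the embedding. Under independent noise of variance $\sigma^2$, the constant for $n$ points grows like $4\sigma\sqrt n$. We find its lower-order terms, and we prove that its fluctuations are Tracy–Widom when the noise is Gaussian or the dimension is at most three. The corrected configuration expands like $n^{1/4}$, takes the shape belonging to the square roots of the true distances, and obeys a central limit theorem about this wrong configuration. For points drawn from a bounded, compactly supported density, the corrected embedding is consistent if and only if the noise level is $o(n^{-1/2})$.

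## 1 Background and Overview

Classical multidimensional scaling (CMDS), also called principal coordinates analysis, turns a table of dissimilarities into a configuration of points. When the table is not exactly Euclidean, some of the eigenvalues that CMDS computes are negative. The user can ignore them, or can remove them by first adding a constant to every off-diagonal dissimilarity. The second practice goes back to Torgerson (1952) and Messick and Abelson (1956). Cailliez (1983) showed how to compute the smallest constant that works, and his solution is the one used by `cmdscale(add = TRUE)` in R.

Li, Tang, Charon and Priebe (2018) justified the first practice. They observe Euclidean distances with independent errors of common variance, and show that each embedded point is asymptotically normal about its true position at rate $n^{-1/2}$. Their matrices are just the kind that a user would want to repair, since they fail to be Euclidean only because of measurement error. We ask what becomes of their central limit theorem when the repair is made.

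### 1.1 Review of the Additive Constant

Let $\Delta$ be a hollow symmetric $n\times n$ matrix and let $P=I-\mathbf 1\mathbf 1^\top/n$. We write $\circ$ for entrywise products and powers. The corrected embedding into $\mathbb R^p$ is computed as follows.

1. For $c\ge0$, put $\Delta_c=\Delta+c(\mathbf 1\mathbf 1^\top-I)$ and
$$\hat B(c)=-\tfrac12P\Delta_c^{\circ2}P=\hat B(0)-cP\Delta P+\tfrac12c^2P.\tag{1}$$
2. Find Cailliez's constant $\hat c=\min\{c\ge0:\hat B(c')\succeq0\text{ for all }c'\ge c\}$.
3. Return $\hat X=US^{1/2}\in\mathbb R^{n\times p}$, where $S$ is the diagonal matrix of the $p$ largest eigenvalues of $\hat B(\hat c)$, in decreasing order, and $U$ holds the eigenvectors.

Ordinary CMDS applies step 3 to $\hat B(0)$.

## 2 Noise Model and Embedding

Let $Z_1,\dots,Z_n$ be i.i.d. from a compactly supported distribution $F$ on $\mathbb R^d$ with nonsingular covariance, and let $D_{ij}=\|Z_i-Z_j\|$. The true configuration $X$ has rows $Z_i-\bar Z$. The dimensions $d$ and $p$ are fixed, and the noise matrix $E$ is hollow and symmetric.

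### 2.1 Model A: $\Delta=D+\tau_nE$

Here $0<\tau_n\le1$ is the noise level, and we assume:

(i) given the points, the $E_{ij}$ with $i<j$ are independent and centered, with uniformly bounded sub-Gaussian norms;

(ii) for some $v_0>0$, with probability tending to one, $n^{-2}\sum_{i,j}D_{ij}^2\operatorname{Var}(E_{ij}\mid Z_1,\dots,Z_n)\ge v_0$.

The variances may depend on the distances. This covers the heteroscedastic example of Li et al. After division of $\Delta$ by $q$, it also covers their model in which each distance is kept with a fixed probability $q\in(0,1)$ and is otherwise set to zero.

### 2.2 Model B: $\Delta=D+E$ with i.i.d. errors

Here the $E_{ij}$ with $i<j$ are i.i.d., sub-Gaussian and independent of the points, with mean $0$, variance $\sigma^2>0$ and third moment $\gamma$. This is the second model of Li et al. with identically distributed errors. It is a special case of Model A with $\tau_n=1$.

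### 2.3 The Limiting Embedding

With $Z,Z'$ independent draws from $F$, let
$$k(z,z')=\mathbb E\|z-Z\|+\mathbb E\|z'-Z\|-\|z-z'\|-\mathbb E\|Z-Z'\|.$$
The integral operator $\mathcal K$ on $L^2(F)$ with kernel $k$ is positive semidefinite and has trace $\mathbb E\|Z-Z'\|$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues and $\psi_j$ its orthonormal eigenfunctions, and define
$$\Psi(z)=\bigl(\sqrt{\mu_1}\,\psi_1(z),\dots,\sqrt{\mu_p}\,\psi_p(z)\bigr).$$
This is the population version of CMDS for the metric $\sqrt{2\|z-z'\|}$.

### 2.4 Related Works

For ordinary CMDS, Vishwanath and Arias-Castro (2025a,b) went beyond Li et al. (2018) by proving minimax rates under weak moment conditions and a Gumbel law for the largest error. Zeng et al. (2026) survey the area. Zhang, Wahba and Yuan (2016) analyze a different repair, which shrinks the squared dissimilarities and projects them onto the Euclidean cone, and prove that it is consistent.

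The work on additive constants that we know of is algebraic or empirical. Identity (1) is Cailliez's. Lingoes (1971) adds a constant to the squared dissimilarities instead. Legendre and Anderson (1999) compared the two corrections by simulation for use in permutation tests, and McArdle and Anderson (2001) argued against making either. We know of no earlier limit theorem for $\hat c$ or for the corrected embedding. The positivity of $k$ is due to Schoenberg (1937), and Diaconis, Goel and Holmes (2008) explained how kernels of this type produce horseshoes.

Our Tracy–Widom law concerns the largest eigenvalue of $W-A$, where $W$ is a Wigner matrix. Lee and Schnelli (2015), Knowles and Yin (2017) and Alt et al. (2020) prove edge universality for bounded deformations $A$. Our $A$ has norm of order $\sqrt n$ and a growing number of large eigenvalues, so we compare the edges of $W-A$ and $W$ directly. The shift that we find is analogous to the one caused by passing to a minor, which is studied by Bao et al. (2025).

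## 3 Main Results

Throughout, $O$ ranges over $p\times p$ orthogonal matrices and $(M)_i$ is the $i$th row of $M$. Proofs are in the Appendix.

### 3.1 Main Theorems

The first theorem finds the noise level at which the correction fails. Above that level, the limiting shape does not depend on the size or the distribution of the noise.

**Theorem 3.1 (Threshold for consistency).** *Assume Model A and put $s_n=\tau_n\sqrt n$.*

*(a) There is $a>0$ such that $as_n\le\hat c\le(s_n+\sqrt{s_n})/a$ with probability tending to one.*

*(b) If $s_n\to0$ and $p=d$, then $\min_On^{-1}\|\hat XO-X\|_F^2\to0$ in probability.*

*(c) If $s_n\to\infty$ and $\mu_p>\mu_{p+1}$, then*
$$\min_O\frac1n\sum_{i=1}^n\bigl\|\hat c^{-1/2}(\hat XO)_i-\Psi(Z_i)\bigr\|^2\to0\quad\text{in probability}.$$

*(d) If $F$ has a bounded density, $\liminf s_n>0$ and $p=d$, then there is $\delta>0$ such that, with probability tending to one, $n^{-1}\|\hat X\Lambda-X\|_F^2\ge\delta$ for every $d\times d$ matrix $\Lambda$.*

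By (d), no linear transformation undoes the damage. The next result shows that keeping more coordinates of the limit in (c) does not undo it either.

**Proposition 3.2.** *If $F$ has a bounded density, the range of $\mathcal K$ contains no nonzero affine function. In particular, whatever $p$ is, no nonconstant affine function of $z$ equals an affine function of $\Psi(z)$ for $F$-almost every $z$.*

Under Model B we can describe the constant much more precisely. Put
$$c_n=4\sigma\sqrt n+\mathbb E\|Z-Z'\|+\frac{\gamma}{2\sigma^2},\qquad e_n=\sum_{j\ge1}\frac{2\sigma\mu_j}{\sigma+\mu_j\sqrt n}.$$

**Theorem 3.3 (Limit law of Cailliez's constant).** *Assume Model B.*

*(a) $\hat c-c_n\to0$ in probability.*

*(b) If $d\le3$, or if the noise is Gaussian and $d$ is arbitrary, then*
$$\frac{n^{1/6}}{2\sigma}\,(\hat c-c_n+e_n)\xrightarrow{\ \mathcal L\ }\mathrm{TW}_1,$$
*the Tracy–Widom law of the Gaussian orthogonal ensemble.*

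**Remark 1.** Lemma A.2(ii) gives $e_n=O(n^{-1/(2d+2)})$, so $e_n$ can be dropped when $d=1$. This bound has the order of the fluctuations when $d=2$, and exceeds it when $d\ge3$.

A central limit theorem does survive the correction, but with a different center, rate and covariance.

**Theorem 3.4 (Central limit theorem for the corrected embedding).** *Assume Model B and $\mu_p>\mu_{p+1}$. Let $X^*$ be the ordinary CMDS embedding into $\mathbb R^p$ of the noise-free matrix $D+c_n(\mathbf 1\mathbf 1^\top-I)$. There are orthogonal matrices $O_n$ such that, for each fixed $i$,*
$$n^{1/4}\bigl[(\hat XO_n)_i-(X^*)_i\bigr]\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\ 4\sigma^3\operatorname{diag}(\mu_1^{-1},\dots,\mu_p^{-1})\bigr).$$

**Remark 2.** The bounded terms in $c_n$ are needed here. Changing $c_n$ by a fixed amount moves the rows of $X^*$ by order $n^{-1/4}$, which is the scale of the fluctuations.

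## 4 Examples

### 4.1 Three Point Masses

Li et al. illustrate their theorem with three masses at the vertices of a 3–4–5 triangle and errors uniform on $(-4,4)$. Take the class labels to be i.i.d. Then $\hat c\sim16\sqrt{n/3}$, and this leading term is about $292$ at $n=1000$.

The operator $\mathcal K$ has rank two, so $\|\Psi(z)-\Psi(z')\|^2=2\|z-z'\|$ at the three vertices when $p=2$. The corrected triangle therefore has sides in the limiting ratio $\sqrt3:2:\sqrt5$. The right angle becomes $\arccos(1/\sqrt{12})\approx73.2^\circ$, and the same angle results from any fixed positive noise variance.

### 4.2 A Rectangle Folds into a Horseshoe

First let $F$ be uniform on $[0,1]$. For centered $g$, the function $\mathcal Kg$ has second derivative $-2g$, and its first derivative vanishes at both ends. Hence $\mu_j=2/(\pi j)^2$ and $\Psi_j(z)=\frac2{\pi j}\cos(\pi jz)$.

Now let $F$ be uniform on $[0,1]\times[-w/2,w/2]$ with $w\le1/10$, and let $p=2$. Compare $\mathcal K$ with the operator built from the distance $|z_1-z_1'|$, which has the nonzero eigenvalues just found. The difference of first coordinates has density at most $1$, the difference of second coordinates has third absolute moment $w^3/10$, and
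$$\int_{\mathbb R}\bigl(\sqrt{t^2+s^2}-|t|\bigr)^2dt=\tfrac43|s|^3.$$
So the two operators differ by at most $\sqrt{2w^3/15}<0.0116$ in Hilbert–Schmidt norm. This gives $\mu_2>0.039$ and $\mu_3<0.035$.

The operator $\mathcal K$ commutes with the reflection $z\mapsto z^-=(z_1,-z_2)$. Its trace on odd functions is
$$\tfrac12\mathbb E\bigl[k(Z,Z)-k(Z,Z^-)\bigr]=\tfrac12\mathbb E\|Z-Z^-\|=w/4<\mu_2.$$
Thus $\psi_1$ and $\psi_2$ are even, and $\Psi(z)=\Psi(z^-)$.

Under Model B, ordinary CMDS recovers this rectangle, while the corrected embedding sends mirror-image points to the same limit. As $w\to0$, that limit approaches the parabola $(\frac2\pi\cos\pi z_1,\frac1\pi\cos2\pi z_1)$.

## 5 Discussion

The failure has a simple cause. Adding $c$ before squaring multiplies both the errors and the unsquared distances by $2c$. The constant must reach order $\sqrt n$ before the term $c^2P/2$ in (1) outweighs the magnified errors. By then the magnified term $-cPDP$ dominates the Gram matrix that CMDS is meant to recover. Collecting more points therefore makes the correction more harmful.

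Lingoes's correction does not have this defect. It replaces $\hat B(0)$ by $\hat B(0)+c_LP$, with $c_L\le\|\hat B(0)-XX^\top\|$. Under Model B this bound is $o_P(n)$, so the embedding stays consistent. When negative eigenvalues come from independent errors of common variance, our results favor either Lingoes's correction or none.

We have not proved Theorem 3.3(b) for non-Gaussian noise with $d\ge4$. What is missing there is a version of the two norm bounds that Lemma A.6 supplies for Gaussian noise. We have also assumed compact support, and we have not treated errors added to squared distances, for which $\Delta$ need not be real.

## Appendix: Proofs of stated results

We write $\|\cdot\|$ for the spectral norm, $\lambda_j(M)$ for the $j$th largest eigenvalue, and $[M]_p$ for the part of $M$ belonging to its $p$ largest eigenvalues. A scalar added to a matrix means that multiple of $I$. Constants $C$ do not depend on $n$.

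The notation $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, means that $\mathbb P(|\xi|>n^\epsilon\zeta)\to0$ for every $\epsilon>0$. Put
$$B=XX^\top=-\tfrac12PD^{\circ2}P,\qquad K=-PDP.$$

**Observation A.1.** If $M$ and $\hat M$ are symmetric, $\|M\|\le Cn$, $\lambda_p(M)-\lambda_{p+1}(M)\ge n/C$ and $\|\hat M-M\|=o(n)$, then $\|[\hat M]_p-[M]_p\|=o(n)$ by the Davis–Kahan theorem. For $n\times p$ matrices $Y$ and $Y'$, the Powers–Størmer inequality gives $\min_O\|YO-Y'\|_F^2\le2p\|YY^\top-Y'Y'^\top\|$.

### The distance kernel

**Lemma A.2.**

*(i) $K\succeq0$, $\operatorname{tr}K\le Cn$ and $B\preceq CK$.*

*(ii) $\sum_{j>J}\lambda_j(K)\le CnJ^{-1/d}$ and $\sum_{j>J}\mu_j\le CJ^{-1/d}$ for all $J\ge1$.*

*(iii) $\lambda_j(K)/n\to\mu_j$ in probability. If $\mu_p>\mu_{p+1}$ and $\boldsymbol\Psi$ has rows $\Psi(Z_i)$, then $\|[K]_p-\boldsymbol\Psi\boldsymbol\Psi^\top\|=o_P(n)$.*

*(iv) With $\eta=\sigma/\sqrt n$, we have $\operatorname{tr}K(K+n\eta)^{-1}=\sum_j\mu_j/(\mu_j+\eta)+O_P(1)$.*

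*Proof.* We use Crofton's formula. Let the support of $F$ lie in the ball of radius $R$ about the origin. Define $\phi_0(z)\in L^2(S^{d-1}\times[-R,R])$ by $\phi_0(z)(\theta,t)=\alpha\,1\{\theta\cdot z>t\}$, with $\alpha$ chosen so that
$$\|\phi_0(z)-\phi_0(z')\|^2=\alpha^2\int|\theta\cdot(z-z')|\,d\theta=2\|z-z'\|.$$
Put $\phi=\phi_0-\mathbb E\phi_0(Z)$. Then $\phi$ is bounded, $k(z,z')=\langle\phi(z),\phi(z')\rangle$, and $K$ is the Gram matrix of the vectors $\phi(Z_i)-\bar\phi$, where $\bar\phi$ is the sample mean. This gives the first two claims of (i).

For $x\perp\mathbf 1$ we have
$$\theta\cdot\sum_ix_iZ_i=\alpha^{-1}\int_{-R}^R\sum_ix_i\phi_0(Z_i)(\theta,t)\,dt.$$
Apply Cauchy–Schwarz in $t$ and integrate over $\theta$ to obtain $x^\top Bx\le Cx^\top Kx$.

For (ii), cover the support by $J$ balls of radius $CJ^{-1/d}$ centered in it, and move each point to the center of its ball. The resulting feature vectors span at most $J$ dimensions, and each has changed by at most $CJ^{-1/d}$ in squared norm. Both bounds follow from the Eckart–Young theorem.

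The covariance operator $\Sigma$ of $\phi(Z)$ has the same nonzero eigenvalues as $\mathcal K$, and its eigenvectors $f_j$ satisfy $\langle\phi(z),f_j\rangle=\sqrt{\mu_j}\psi_j(z)$. The sample covariance $\hat\Sigma$ has the same nonzero eigenvalues as $K/n$, and it converges to $\Sigma$ in Hilbert–Schmidt norm. The matrix $[K]_p$ is the Gram matrix of the projections of $\phi(Z_i)-\bar\phi$ onto the top $p$ eigenvectors of $\hat\Sigma$. Under the gap condition this projection converges to the corresponding one for $\Sigma$, which proves (iii).

The left side of (iv) equals $\operatorname{tr}\hat\Sigma(\hat\Sigma+\eta)^{-1}$. By interlacing, it changes by at most $1$ if we replace $\hat\Sigma$ by $\tilde\Sigma=n^{-1}\sum_i\phi(Z_i)\otimes\phi(Z_i)$. Put $H=\tilde\Sigma-\Sigma$, $G=(\Sigma+\eta)^{-1}$ and $\tilde G=(\tilde\Sigma+\eta)^{-1}$. The remaining difference is
$$\eta\operatorname{tr}(G-\tilde G)=\eta\operatorname{tr}(GHG)-\eta\operatorname{tr}(GH\tilde GHG).$$
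The first term is an average of $n$ centered i.i.d. variables bounded by $C/\eta$. The second is at most $\|H\|_{HS}^2/\eta^2$ in absolute value. Both are $O_P(1)$. ∎

*Proof of Proposition 3.2.* Suppose that $\mathcal Kg$ is affine $F$-almost everywhere. Since $\mathcal K1=0$, we may take $g$ to be centered. Let $f$ be the density of $F$, and put
$$\nu=gf\in L^2(\mathbb R^d),\qquad u(z)=\int\|z-y\|\,\nu(y)\,dy.$$
Then $\mathcal Kg+u$ is constant. So $u$ agrees with an affine function Lebesgue-almost everywhere on $\{f>0\}$.

The function $u$ lies in $W^{2,2}_{\rm loc}$. Its Laplacian is $2\nu$ when $d=1$, and $(d-1)\int\|z-y\|^{-1}\nu(y)\,dy$ when $d\ge2$. The gradient of a Sobolev function vanishes almost everywhere on each of its level sets. Using this twice shows that the Laplacian of $u$ vanishes almost everywhere on $\{f>0\}$.

For $d=1$ this gives $\nu=0$. For $d\ge2$, integration against $\nu$ gives
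$$0=\iint\frac{\nu(z)\nu(y)}{\|z-y\|}\,dz\,dy=C_d\int|\hat\nu(\xi)|^2\|\xi\|^{1-d}d\xi$$
with $C_d>0$, and again $\nu=0$. Hence $\mathcal Kg=0$. The last assertion follows because the coordinates of $\Psi$ lie in the range of $\mathcal K$. ∎

### The threshold for consistency

*Proof of Theorem 3.1.* Write $s=s_n$, $\tau=\tau_n$ and $N_c=cE+D\circ E$. Then
$$2\hat B(c)=c^2P+2B+2cK-2\tau PN_cP-\tau^2PE^{\circ2}P.\tag{2}$$
A symmetric matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C\sqrt n$ with probability tending to one (Vershynin 2018, Section 4.4). We also use Chebyshev's inequality, condition (ii), and the bound $c+D_{ij}\ge(1+c)D_{ij}/C$. With probability tending to one, for all $c\ge0$,
$$\|N_c\|\le C(1+c)\sqrt n,\qquad\|N_c\|_F^2\ge(1+c)^2n^2/C,\qquad\|E^{\circ2}\|_F\le Cn.\tag{3}$$
We work on this event. It gives
$$\|\hat B(c)-B-cK-\tfrac12c^2P\|\le C(cs+s+s^2).\tag{4}$$
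Since $B,K\succeq0$, the upper bound in (a) follows.

For the lower bound, note that $N_c$ has trace zero. Its positive eigenvalues therefore sum to at least $\|N_c\|_F^2/(2\|N_c\|)$. By (3), there is $a>0$, independent of $c$, such that at least $an$ of them exceed $a(1+c)\sqrt n$.

Take $c=as$ and $J=\lceil n/\log n\rceil$. In the span of the corresponding eigenvectors, choose a unit vector $x$ orthogonal to all of the following $o(n)$ vectors:

- $\mathbf 1$ and the columns of $X$;
- the top $2J$ eigenvectors of $K$;
- the $J$ eigenvectors of $E^{\circ2}$ whose eigenvalues are largest in absolute value.

Lemma A.2(ii) gives $x^\top Kx\le CnJ^{-1-1/d}=o(1)$. Also $\tau^2|x^\top E^{\circ2}x|\le Cs^2/\sqrt J$. By (2),
$$2x^\top\hat B(as)x\le a^2s^2+o(s)+o(s^2)-2a(1+as)s<0.$$
Hence $\hat c\ge as$. Decreasing $a$ if necessary proves (a).

If $s\to0$, then (a) and (4) give $\|\hat B(\hat c)-B\|=o(n)$. Part (b) follows from Observation A.1.

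Now let $s$ be bounded away from zero and put $\hat M=\hat B(\hat c)/\hat c$. By (a) and (4),
$$\|\hat M-K-B/\hat c\|\le C\sqrt n,\qquad\|\hat M\|\le Cn.\tag{5}$$
If $s\to\infty$, then $\|B\|/\hat c=o(n)$. Part (c) follows from Observation A.1 and Lemma A.2(iii).

For (d), let $\Pi$ project onto the columns of $X$, and let $\hat\Pi$ project onto the top $d$ eigenvectors of $\hat M$. Put $\ell(z)=z-\mathbb EZ$. By the law of large numbers in the feature space, $(KX)_i/n-(\mathcal K\ell)(Z_i)\to0$ uniformly in $i$. Hence $n^{-3}\|(I-\Pi)KX\|_F^2$ converges to the squared $L^2(F)$ distance from $\mathcal K\ell$ to the linear images of $\ell$.

This distance is positive. Indeed, by Proposition 3.2 and its proof, $\mathcal Kg$ is affine for a centered $g$ only if $g=0$. So $\|(I-\Pi)K\Pi\|\ge n/C$ with probability tending to one.

On the other hand, $(I-\Pi)B=0$ and $(I-\hat\Pi)\hat M\hat\Pi=0$. Thus (5) gives
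$$\|(I-\Pi)K\Pi\|\le Cn\|\hat\Pi-\Pi\|+C\sqrt n.$$
It follows that $\|\hat\Pi-\Pi\|\ge1/C$. For every $\Lambda$,
$$\|\hat X\Lambda-X\|_F^2\ge\|(I-\hat\Pi)X\|_F^2\ge\lambda_d(B)\,\|\hat\Pi-\Pi\|^2\ge n/C.\qquad∎$$

### The limit law of the constant

We assume Model B from now on. We condition on the points, and our bounds are uniform in them. Let $g$ have i.i.d. $\mathcal N(0,2)$ entries, independent of everything else, and put
$$W_0=\frac{E}{\sigma\sqrt n},\qquad W=W_0+\frac{\operatorname{diag}(g)}{\sqrt n}.$$
For Gaussian noise, $W$ belongs to the Gaussian orthogonal ensemble. Let $\lambda_j$ and $v_j$ be the eigenvalues and eigenvectors of $W$.

We use four known results. The $\prec$ bounds in them fail with probability smaller than any power of $n$, so each can be used for polynomially many vectors at once.

**(F1)** (Erdős, Yau and Yin 2012.) We have $|\lambda_1-2|\prec n^{-2/3}$, $(j/n)^{2/3}\prec\lambda_1-\lambda_j+n^{-2/3}$ and $\|v_j\|_\infty^2\prec1/n$. The same bounds hold for $W_0$. Moreover, $n^{2/3}(\lambda_1-2)$ converges in law to $\mathrm{TW}_1$.

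**(F2)** (Bloemendal et al. 2014.) For deterministic unit vectors $x$ and $y$, we have $|x^\top v_j|^2\prec1/n$. Simultaneously for all $z\in[2+n^{-1/2},3]$,
$$\Bigl|x^\top(z-W)^{-1}y-\tfrac12\bigl(z-\sqrt{z^2-4}\bigr)x^\top y\Bigr|\prec n^{-1/2}(z-2)^{-1/4}.$$

**(F3)** (Cipolloni, Erdős and Henheik 2023.) For a deterministic matrix $M$ with trace zero, $\max_{i,j}|v_i^\top Mv_j|\prec\|M\|_F/n$.

**(F4)** (Ajanki, Erdős and Krüger 2017.) Let $H$ be symmetric with independent centered entries of variances $S_{ij}\asymp1/n$, and let each moment of $\sqrt nH_{ij}$ be uniformly bounded. Suppose that the solution of $-1/m_i=z+(Sm)_i$ with $\operatorname{Im}m_i>0$ is bounded uniformly in $i$, $n$ and $\operatorname{Im}z>0$. Let $\beta$ be the right endpoint of the support of the measure with Stieltjes transform $n^{-1}\sum_im_i$. Then $\lambda_1(H)\le\beta+O_\prec(n^{-2/3})$.

Put $\bar D=n^{-2}\sum_{i,j}D_{ij}$ and $b=\bar D+\gamma/(2\sigma^2)$. Let $V$ be the hollow matrix with
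$$\sigma\sqrt n\,V_{ij}=(D_{ij}-b)E_{ij}+\tfrac12(E_{ij}^2-\sigma^2)\qquad(i\ne j).$$
The choice of $b$ makes $n\,\mathbb E[(W_0)_{ij}V_{ij}]=D_{ij}-\bar D$. Expanding $(D_{ij}+E_{ij}+c)^2$ gives
$$2\hat B(c)=(c^2+\sigma^2)P+2B+2cK-2\sigma\sqrt n\,P\bigl[(c+b)W_0+V\bigr]P.\tag{6}$$

The first step is to show that $V$ and the added diagonal are negligible near the edge of the spectrum.

**Lemma A.3.** *Let $L_0=2+n^{-1/2}-W_0$. For each $\epsilon>0$, with probability tending to one, $L_0\succeq\frac12n^{-1/2}$ and*
$$\pm V\preceq n^{1/4+\epsilon}L_0,\qquad\pm\operatorname{diag}(g)\preceq n^{1/4+\epsilon}L_0.$$

*Proof.* By (F1), $L_0\succeq\frac12n^{-1/2}$ and $\max_i(L_0^{-1})_{ii}\prec1$. Let $M_i=y_iy_i^\top$, where $y_i$ is the $i$th column of $L_0^{-1/2}$. Then $\sum_iM_i^2\preceq\max_i(L_0^{-1})_{ii}\,L_0^{-1}$. Conditionally on $W_0$, the bound for matrix Gaussian series (Tropp 2012) gives
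$$\Bigl\|\sum_ig_iM_i\Bigr\|\prec\Bigl\|\sum_iM_i^2\Bigr\|^{1/2}\prec n^{1/4}.$$
This is the claim about $g$.

For the claim about $V$, take $t=\pm n^{-1/4}$ and $H=W_0+tV+(2n)^{-1/2}\operatorname{diag}(g)$. Its variances satisfy $nS_{ii}=1$ and $nS_{ij}=1+2t(D_{ij}-\bar D)+O(t^2)$ for $i\ne j$. In particular, $0.9\le nS_{ij}\le1.1$ for large $n$.

We check the boundedness condition in (F4). The imaginary part of the equation gives $\operatorname{Im}m_i\ge0.9|m_i|^2\,n^{-1}\sum_j\operatorname{Im}m_j$. Averaging over $i$ yields $n^{-1}\sum_i|m_i|^2\le1/0.9$, so $n^{-1}\sum_i|m_i|\le1.06$. Hence $|1/m_j|\ge0.94$ for some $j$. Also $|1/m_i-1/m_j|\le0.2\times1.06$ for all $i$. Thus $|m_i|\le2$ for all $i$.

Next we bound $\beta$, using the easy half of a formula of Lehner (1999). Starting from $h=0$, iterate the map $h\mapsto z^{-1}(\mathbf 1+h\circ Sh)$. The iterates are polynomials in $1/z$ with nonnegative coefficients, and these increase to the coefficients of the moment series of $-m(z)$. Suppose that $w$ is a positive vector and $z\ge\max_i[1/w_i+(Sw)_i]$. By induction, every iterate is at most $w$. So the moment series converges at $z$, and $\beta\le z$.

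Choose $w_i=1+2t(n^{-1}\sum_jD_{ij}-\bar D)$. The $w_i$ have average $1$, and the terms linear in $t$ cancel in $1/w_i+(Sw)_i$. Hence $\beta\le2+O(t^2)$. The added diagonal has norm $O_\prec(n^{-1/2})$, so (F4) gives $tV\preceq2-W_0+O_\prec(n^{-1/2})$. Since $L_0\succeq\frac12n^{-1/2}$, the claim follows. ∎

Now define
$$A=\frac K{\sigma\sqrt n},\qquad T=A(1+A)^{-1}+\frac{\mathbf 1\mathbf 1^\top}n,\qquad r=\operatorname{tr}T,\qquad\lambda_A=\max_{x\perp\mathbf 1,\ \|x\|=1}x^\top(W-A)x.$$
Then $0\preceq T\preceq I$. Lemma A.2(ii) with $J=\lceil n^{d/(2d+2)}\rceil$ gives
$$r\le1+J+C\sqrt n\,J^{-1/d}\le Cn^{d/(2d+2)}.\tag{7}$$

**Proposition A.4.** *We have $0\le\lambda_1-\lambda_A\prec r/n$ and $\hat c=b+2\sigma\sqrt n\,\lambda_A+O_\prec(n^{-1/4})$.*

*Proof.* Clearly $\lambda_A\le\lambda_1$. The vector $x=(I-T)v_1$ is orthogonal to $\mathbf 1$, and $\|x\|^2\ge1-2v_1^\top Tv_1$. Moreover,
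$$x^\top(\lambda_1-W+A)x=v_1^\top T(\lambda_1-W)Tv_1+v_1^\top T(I-T)v_1\le(2\|W\|+1)\,v_1^\top Tv_1.$$
Applying (F2) to the eigenvectors of $T$ gives $v_1^\top Tv_1\prec r/n$. This proves the first claim.

Let $c\ge\sigma\sqrt n$ and divide (6) by $2\sigma\sqrt n(c+b)$. As a quadratic form on $\mathbf 1^\perp$, the result is
$$\frac{c^2+\sigma^2}{2\sigma\sqrt n(c+b)}-2-n^{-1/2}+\Bigl[L_0-\frac V{c+b}+\frac{cK+B}{\sigma\sqrt n(c+b)}\Bigr].\tag{8}$$
Put $L=2+n^{-1/2}-W$. By Lemmas A.2(i) and A.3, the bracket lies between $(1-\theta)(L+A)$ and $(1+\theta)(L+A)$, where $\theta\prec n^{-1/4}$ does not depend on $c$.

The minimum of $L+A$ over unit vectors in $\mathbf 1^\perp$ is $2+n^{-1/2}-\lambda_A$. This is $O_\prec(n^{-1/2})$ by the first claim, (7) and (F1). So the minimum of (8) is
$$\frac{c-b}{2\sigma\sqrt n}-\lambda_A+O_\prec(n^{-3/4}),$$
uniformly in $c\ge\sigma\sqrt n$. Since $\lambda_A\to2$, the definition of $\hat c$ gives the second claim. ∎

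It remains to find $\lambda_1-\lambda_A$ to within $o_P(n^{-2/3})$. Put $\rho=r/n$ and $\Gamma=\lambda_1-W$. For $\kappa\ge n^{-2/3}$, define
$$G_\kappa=(\Gamma+\kappa)^{-1},\qquad Q_\kappa=\bigl[\kappa(\Gamma+n^{-2/3})^{-1}(\Gamma+\kappa)^{-1}\bigr]^{1/2},$$
$$\epsilon_1(\kappa)=\|T^{1/2}(G_\kappa-I)T^{1/2}\|,\qquad\epsilon_2(\kappa)=\|Q_\kappa(T-\rho)Q_\kappa\|.$$
The next lemma is deterministic.

**Lemma A.5.** *If $\epsilon_1(\kappa)$, $\epsilon_2(\kappa)$ and $\rho/\kappa$ are all at most $1/8$, then*
$$|\lambda_1-\lambda_A-\rho|\le C\bigl(\rho\,\epsilon_1(\kappa)+\rho^2/\kappa+\epsilon_2(\kappa)\,n^{-2/3}\bigr).$$

*Proof.* We drop $\kappa$ from the notation. For $A'\succeq0$ and $T'=A'(1+A')^{-1}$, Woodbury's identity reads
$$(G^{-1}+A')^{-1}=G-GT'^{1/2}\bigl[I+T'^{1/2}(G-I)T'^{1/2}\bigr]^{-1}T'^{1/2}G.$$
Take $A'=A+t\mathbf 1\mathbf 1^\top/n$ and let $t\to\infty$. Then $T'\to T$, and the top eigenvalue of the left side tends to $1/(\kappa+\lambda_1-\lambda_A)$. This number therefore lies between the top eigenvalues of $G-uGTG$ for the two values $u=1\pm2\epsilon_1$.

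Since $\pm(T-\rho)\preceq\epsilon_2Q^{-2}$, we have $f_-(\Gamma)\preceq G-uGTG\preceq f_+(\Gamma)$, where
$$f_\pm(x)=\frac1{\kappa+x}-\frac{u\rho}{(\kappa+x)^2}\pm u\epsilon_2\,\frac{x+n^{-2/3}}{\kappa(\kappa+x)}.$$
For $x\ge0$,
$$(\kappa+x)^2f_\pm'(x)\le-1+2u\rho/\kappa+u\epsilon_2<0.$$
The smallest eigenvalue of $\Gamma$ is $0$, so the top eigenvalue of $f_\pm(\Gamma)$ is $f_\pm(0)$. Hence
$$\frac1{\kappa+\lambda_1-\lambda_A}=\frac1\kappa-\frac y{\kappa^2},\qquad y=\rho+O(\rho\epsilon_1+\epsilon_2n^{-2/3}),\qquad|y|\le\kappa/2.$$
Taking reciprocals gives $\lambda_1-\lambda_A=y+O(y^2/\kappa)$, which proves the lemma. ∎

For Gaussian noise, we bound $\epsilon_1$ and $\epsilon_2$ by rotational invariance.

**Lemma A.6.** *Let $M$ and $Q$ be deterministic symmetric matrices, and let $\mathcal O$ be a Haar orthogonal matrix. Then*
$$\bigl\|Q(\mathcal O^\top M\mathcal O-n^{-1}\operatorname{tr}M)Q\bigr\|\prec n^{-1}\bigl(\|Q\|\,\|Q\|_F\|M\|_F+\|Q\|_F^2\|M\|\bigr).$$

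*Proof.* For a unit vector $x$, the vector $\mathcal Ox$ is a normalized Gaussian vector. The Hanson–Wright inequality gives
$$|x^\top\mathcal O^\top M\mathcal Ox-n^{-1}\operatorname{tr}M|\le C(\sqrt u\,\|M\|_F+u\|M\|)/n$$
with probability at least $1-3e^{-u}$. (The bound is trivial when $u\ge n/16$.) For a projection $\Pi$ of rank $l$, a net of $9^l$ points then gives
$$\|\Pi(\mathcal O^\top M\mathcal O-n^{-1}\operatorname{tr}M)\Pi\|\prec(\sqrt l\,\|M\|_F+l\|M\|)/n,\tag{9}$$
with failure probability smaller than any power of $n$. Taking $M=Y^\top Y$ shows that, for any deterministic $Y$,
$$\|Y\mathcal O\Pi\|\prec n^{-1/2}(\|Y\|_F+\sqrt l\,\|Y\|).\tag{10}$$

Let $\Pi'$ be a projection orthogonal to $\Pi$, of rank $l'\ge l$. Given $\mathcal O\Pi$, the rest of $\mathcal O$ is Haar on a space of dimension $n-l\ge n/2$. Apply (10) there to $Y=\Pi\mathcal O^\top M$, which has rank at most $l$, and then apply it once more to bound $\|Y\|$. This gives
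$$\|\Pi\mathcal O^\top M\mathcal O\Pi'\|\prec\sqrt{l'/n}\,\|Y\|\prec\sqrt{l'}\,(\|M\|_F+\sqrt l\,\|M\|)/n.\tag{11}$$

The eigenvalues of $Q$ of modulus below $\|Q\|/n$ contribute at most $C\|Q\|^2\|M\|/n$ to the norm in the lemma. Split the others into $O(\log n)$ groups with moduli in dyadic intervals $(q/2,q]$, where $q\le\|Q\|$. A group of size $l$ satisfies $q\sqrt l\le2\|Q\|_F$. Summing (9) and (11) over pairs of groups proves the lemma. ∎

*Proof of Theorem 3.3.* We have $\bar D=\mathbb E\|Z-Z'\|+O_P(n^{-1/2})$. Part (a) thus follows from Proposition A.4, (7) and (F1).

By Lemma A.2(iv), $2\sigma\sqrt n\,\rho=e_n+O_P(n^{-1/2})$. By Proposition A.4 and (F1), part (b) will follow once we show that
$$\lambda_A=\lambda_1-\rho+o_P(n^{-2/3}).\tag{12}$$
For $n^{-0.45}\le\kappa\le n^{-0.3}$, summing over the eigenvalues with (F1) gives
$$\|G_\kappa\|_F^2\prec n/\sqrt\kappa,\qquad\|Q_\kappa\|_F^2\prec n\sqrt\kappa.$$
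Also $\|G_\kappa\|=1/\kappa$ and $\|Q_\kappa\|=n^{1/3}$, while (F2) gives $n^{-1}\operatorname{tr}G_\kappa=1+O_\prec(\sqrt\kappa)$.

*Gaussian noise.* By (7), $r\le Cn^{1/2-\zeta}$ with $\zeta=1/(2d+2)$. Take $\kappa=n^{-1/3}$. The eigenvector matrix of $W$ is Haar and independent of the eigenvalues. We may therefore apply Lemma A.6 with $(M,Q)=(G_\kappa,T^{1/2})$ and with $(M,Q)=(T,Q_\kappa)$. This gives
$$\epsilon_1(\kappa)\prec\sqrt\kappa+\sqrt{\frac r{n\sqrt\kappa}}+\frac r{n\kappa}\prec n^{-1/6},\qquad\epsilon_2(\kappa)\prec n^{-1/6}\kappa^{1/4}\sqrt r+\sqrt\kappa\prec n^{-\zeta/2}+n^{-1/6}.$$
Since $\rho\le Cn^{-1/2-\zeta}$, all three error terms in Lemma A.5 are $o_P(n^{-2/3})$. This proves (12).

*General noise with $d\le3$.* Now $r\le Cn^{3/8}$. Apply (F2) to pairs of eigenvectors of $T$, and bound the spectral norm of the error by its Frobenius norm. For $\kappa$ in the range above,
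$$\epsilon_1(\kappa)\prec\sqrt\kappa+rn^{-1/2}\kappa^{-1/4}.$$
Take $\kappa=n^{-0.32}$ and $\kappa_0=n^{-0.45}$. Then $\epsilon_1(\kappa)\prec n^{-0.045}$ and $\epsilon_1(\kappa_0)\prec n^{-0.0125}$.

To bound $\epsilon_2(\kappa)$, write $Q_\kappa=Q'+Q''$, where $Q'$ is the part on the eigenvalues of $\Gamma$ that are at most $\kappa_0$. Since $Q'^2\preceq2Q_{\kappa_0}^2$, (F3) gives
$$\|Q'(T-\rho)Q_\kappa\|_F\prec\frac{\sqrt r}n\,\|Q_{\kappa_0}\|_F\|Q_\kappa\|_F\prec\sqrt r\,(\kappa_0\kappa)^{1/4}\prec n^{-0.005}.$$
This controls all the blocks of $Q_\kappa(T-\rho)Q_\kappa$ that involve $Q'$. For the remaining block, note that
$$Q''^2\preceq2\kappa\,G_{\kappa_0}G_\kappa\preceq4(G_{\kappa_0}-G_\kappa).$$
Therefore
$$\|Q''(T-\rho)Q''\|\le\|T^{1/2}Q''^2T^{1/2}\|+\rho/\kappa_0\le4\epsilon_1(\kappa_0)+4\epsilon_1(\kappa)+\rho/\kappa_0.$$
So $\epsilon_2(\kappa)=o_P(1)$. Finally, $\rho\,\epsilon_1(\kappa)\prec n^{-0.67}$ and $\rho^2/\kappa\le Cn^{-0.93}$. Lemma A.5 again gives (12). ∎

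### The central limit theorem

*Proof of Theorem 3.4.* We follow the expansion method of Athreya et al. (2016) and Li et al. (2018). One extra step is needed because our signal does not have bounded rank. Put
$$M=K+\tfrac12c_nP+B/c_n,\qquad\hat M=\hat B(\hat c)/\hat c.$$
Let $(U,S)$ and $(\hat U,\hat S)$ be their top $p$ eigenvectors and eigenvalues, and put $Y=US^{1/2}$ and $\hat Y=\hat U\hat S^{1/2}$. Then $X^*=\sqrt{c_n}\,Y$ and $\hat X=\sqrt{\hat c}\,\hat Y$.

By Lemma A.2, $S/n\to\operatorname{diag}(\mu_1,\dots,\mu_p)$, the gap $\lambda_p(M)-\lambda_{p+1}(M)$ is of order $n$, and $\|M\|_F\le Cn$. Equation (6) at $c=0$ and the matrix Bernstein inequality (Tropp 2012) give $\|\hat B(0)-B\|\prec\sqrt n$. Hence, by (1) and Theorem 3.3(a),
$$\|\hat M-M+PEP\|\prec1.$$

From here on, error terms are measured in Frobenius norm. Write $\hat U=U\Omega+\Theta$ with $\Omega=U^\top\hat U$. The Davis–Kahan theorem gives $\Theta=O_\prec(n^{-1/2})$. So $\Omega$ is within $O_\prec(1/n)$ of its orthogonal polar factor, which we call $O_n^\top$.

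For any matrix $N$ determined by the points, the conditional expectation of $\|NEU\|_F^2$ is at most $2p\sigma^2\|N\|_F^2$. Thus $U^\top EU$ and $n^{-1/2}\mathbf 1^\top EU$ are $O_\prec(1)$, and $MEU=O_\prec(n)$. Projecting the equation $\hat M\hat U=\hat U\hat S$ onto the columns of $U$ and onto their orthogonal complement gives
$$\Omega\hat S-S\Omega=O_\prec(1),\qquad\Theta\hat S-M\Theta=-EU\Omega+O_\prec(1).\tag{13}$$

Multiplying the second relation by $M$ gives $(M\Theta)\hat S-M(M\Theta)=O_\prec(n)$. The columns of $M\Theta$ are orthogonal to $U$, so the spectral gap implies $M\Theta=O_\prec(1)$. Therefore $\Theta\hat S=-EU\Omega+O_\prec(1)$.

Read entry by entry, the first relation in (13) gives
$$\Omega\hat S^{1/2}-S^{1/2}\Omega=O_\prec(n^{-1/2}),\qquad\Omega\hat S^{-1/2}-S^{-1/2}\Omega=O_\prec(n^{-3/2}).$$
Substituting into $\hat Y=U\Omega\hat S^{1/2}+\Theta\hat S^{1/2}$ yields
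$$\hat YO_n-Y=-EUS^{-1/2}+\mathcal R,\qquad\|\mathcal R\|_F\prec n^{-1/2}.$$
The row norms of $\mathcal R$ and $Y$ do not depend on the choice of eigenvectors, so they are exchangeable. Hence $\sqrt n\,(\mathcal R)_i\to0$ in probability, and $(Y)_i=O_P(1)$.

Row $i$ of $\sqrt n\,EUS^{-1/2}$ is $(S/n)^{-1/2}\sum_{j\ne i}E_{ij}(U)_j$. We have $U^\top U=I$ and
$$\max_j\|(U)_j\|^2\le\max_jM_{jj}/\lambda_p(M)=O_P(n^{-1/2}).$$
By the Lindeberg–Feller theorem, applied conditionally on the points, this row converges in law to $\mathcal N(0,\sigma^2\operatorname{diag}(\mu_1^{-1},\dots,\mu_p^{-1}))$.

Finally,
$$\hat XO_n-X^*=\sqrt{\hat c}\,(\hat YO_n-Y)+(\sqrt{\hat c}-\sqrt{c_n})\,Y.$$
Theorem 3.3(a) gives $\hat c/\sqrt n\to4\sigma$ and $n^{1/4}(\sqrt{\hat c}-\sqrt{c_n})\to0$ in probability. Slutsky's theorem completes the proof. ∎
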